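# Nearly linearly many gradient measurements suffice to optimize any two-local Hamiltonian

Claude

*Autonomous unpublished manuscript*

In the black-box model of variational quantum algorithms, gradient measurements are known to speed up convergence near an optimum. We determine how many are needed to find a global optimum with no warm start. For every two-local Hamiltonian on $n$ qubits with bounded interaction strength per qubit, $\widetilde O(n)$ single-shot gradient measurements determine a state of nearly optimal energy density, although there may be order $n^2$ unknown couplings. Up to logarithms this is tight, measuring energies instead costs a factor of $n$, and removing feedback from the hybrid loop costs another. The same algorithm learns any such Hamiltonian, to small error in energy density, from polylogarithmically many short time evolutions of product states. Nonadaptive protocols need $\Omega(n/\log n)$ such evolutions.

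*Introduction.*—Variational hybrid algorithms [1, 2] search for a low-energy state of a Hamiltonian $H$. A quantum device prepares and measures trial states

$$|\boldsymbol\theta\rangle=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}|\Psi\rangle ,$$

and a classical outer loop decides what to measure next. One shot gives a one-bit unbiased estimate of either the energy $f(\boldsymbol\theta)=\langle\boldsymbol\theta|H|\boldsymbol\theta\rangle$ or one of its partial derivatives.

Harrow and Napp [3] counted these shots in a black-box model. They proved that gradients can beat energies for non-interacting spins, when the algorithm is confined to the vicinity of the optimum. They distinguished this task of converging from the task of finding an optimum, and suggested that the distinction might explain why simulations of MaxCut had shown no gradient advantage [4]. Their example also needs no feedback: measuring the gradient repeatedly at the initial point already attains the optimal rate.

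We ask how many gradient measurements it takes to *find* the optimum of an arbitrary interacting Hamiltonian, and whether the outer loop then has to be a loop. An instructive case is a mean-field magnet with hidden signs $v\in\{\pm1\}^n$ [5],

$$H_v=-\frac1{2(n-1)}\sum_{i<j}v_iv_jW_iW_j,\qquad W_i:=\frac{X_i+Z_i}{\sqrt2}.\tag{1}$$

Each coupling is tiny, but together they carry extensive energy. A gradient measurement chosen without knowledge of $v$ reveals only $O(1/n)$ bits, which suggests a cost of order $n^2$. Feeding the measured fields back into the trial state does much better, because it runs a power iteration that amplifies $v$. A general Hamiltonian, however, may mix such collective modes with frustration and with strongly coupled clusters of every size.

We show that these complications cost only logarithmic factors. At any fixed precision in energy density, $\widetilde O(n)$ gradient measurements on product states suffice for every two-local Hamiltonian. We assume no spectral gap, convexity, lattice geometry or knowledge of the interaction graph. Gradients and feedback are both necessary (Table I), and the result fails for three-body interactions.

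| Access to $H$ | One round | With feedback |
|---|---|---|
| Energy measurements | $\Theta(n^3)$ | $\widetilde\Theta(n^2)$ |
| Gradient measurements | $\Theta(n^2)$ | $\widetilde\Theta(n)$ |
| Short evolutions of product states | $\Omega(n/\log n)$ | $\mathrm{polylog}\,n$ |

TABLE I. Worst-case cost of optimizing, or of learning, a two-local Hamiltonian of bounded strength per qubit to error $\eta n$, for a small constant $\eta$. Tildes hide logarithmic factors.

The last row needs no black box. The gradient with respect to a one-qubit rotation is a torque, and a system evolving under an unknown $H$ displays the torques on all of its spins at once.

As in [3], we count measurements. Our algorithm builds a classical surrogate $\widehat H$ by solving convex programs in $O(n^2)$ variables. Minimizing $\widehat H$ takes no further measurements, but it contains MaxCut and is not efficient in general. Any approximation algorithm can be run on $\widehat H$ instead.

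*Prior work.*—The upper bounds of [3] assume a known convex region containing the optimum. The closest classical result is due to Jambulapati, Shiragur and Sidford [6], who recover spectral approximations of Laplacians and related matrices from polylogarithmically many exact matrix-vector products. Noisy power iteration was analyzed by Hardt and Price [7], and related methods give bandit algorithms for low-rank quadratic objectives on the Euclidean ball [8, 9].

In our setting the inputs are lists of Bloch vectors, so they are bounded entrywise, while every output entry has noise of constant size. A vector concentrated on a few spins is therefore lost in the noise, and power iteration can produce exactly such vectors. Overcoming this is our main technical step.

Hamiltonians can be learned from their dynamics at the Heisenberg limit [10], and results are known under the same bound on strength per qubit that we use [11, 12]. Their guarantees of polylogarithmic evolution time concern individual coefficients. A coefficientwise guarantee must reach precision $O(1/n)$ to distinguish (1) from zero, and the stated evolution times are then at least linear in $n$. We instead control the energy density of every state, in polylogarithmic total time.

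Our lower bounds adapt information arguments for eigenvector queries and bandits [13–15]. Other borrowed tools are credited where they are used.

*Black-box model.*—Let $\sigma_a$, with $a=(i,\alpha)\in[n]\times\{x,y,z\}$, be the $N=3n$ one-qubit Pauli operators. The *weight* of a Pauli term is the absolute value of its coefficient. Let $\mathcal L_n$ be the set of Hamiltonians

$$H=\sum_a h_a\sigma_a+\frac12\sum_{a,b}J_{ab}\sigma_a\sigma_b\tag{2}$$

in which the terms acting on any one qubit have total weight at most 1. Here $J$ is real and symmetric, and $J_{ab}=0$ when $a,b$ lie on the same qubit. The total weight $E$ of $H$ is at most $n$.

We use the oracle of [3]. Each query specifies an ansatz, including $|\Psi\rangle$, and a parameter $\boldsymbol\theta$. A *zeroth-order query* returns $\pm E$ with mean $f(\boldsymbol\theta)$. A *first-order query* also specifies $j$, and returns $\pm\Gamma_j$ with mean

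$$\partial_jf(\boldsymbol\theta)=\sum_k\omega_k\langle\boldsymbol\theta|\tfrac i2[\widetilde Q_k,H]|\boldsymbol\theta\rangle .$$

Here $A_j=\sum_k\omega_kQ_k$ is a Pauli expansion with $\omega_k>0$, and $\widetilde Q_k$ is $Q_k$ conjugated by the later pulses. Terms with disjoint supports are not sampled. Thus $\Gamma_j$ is the sum over $k$ of $\omega_k$ times the weight of the terms of $H$ that meet the support of $\widetilde Q_k$. A first-order algorithm may use both kinds of query.

We also consider *experiments*. An experiment prepares a product state, applies $e^{-iHt}$ for some $0\le t\le1$, and measures the result.

An algorithm has $r$ *rounds* if it submits its queries or experiments in $r$ batches, each chosen using only the outcomes of earlier batches. It *$\eta$-optimizes* $\mathcal L_n$ if it outputs a description of a state $\phi$ with

$$\mathbb E\,\langle\phi|H|\phi\rangle-\lambda_{\min}(H)\le\eta n\qquad\text{for every }H\in\mathcal L_n .$$

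It *$\eta$-learns* $\mathcal L_n$ if it outputs a Hermitian $\widehat H$ with $\mathbb E\|H-\widehat H\|\le\eta n$ for every $H\in\mathcal L_n$. Unlabeled norms are operator or Euclidean norms. An $\eta/2$-learner gives an $\eta$-optimizer, by taking a ground state of $\widehat H$. It also determines the free energy density at every temperature to expected error $\eta/2$.

*Lower bounds.*—These bounds allow arbitrary entangled trial states and generators in queries, and arbitrary measurements in experiments. We take $n$ larger than an absolute constant.

**Theorem 1** (Lower bounds for optimization). *Suppose an $r$-round algorithm $\frac1{20}$-optimizes $\mathcal L_n$ with at most $T$ queries or experiments.*

*(i) If it is first-order, then $T=\Omega(n^{1+1/r}+n\log n)$.*

*(ii) If it is zeroth-order, then $T=\Omega(n^2)$, and $T=\Omega(n^3)$ when $r=1$.*

*(iii) If it uses experiments, then $T=\Omega(n^{1/r}/\log n)$.*

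*(iv) If it is first-order and three-qubit terms are also allowed in $\mathcal L_n$, then $T=\Omega(n^2/\log^3n)$.*

In particular, nearly linear gradient cost requires $\Omega(\log n/\log\log n)$ rounds. The reason is that, for the magnet (1), a gradient measurement yields $O((I+1)/n)$ bits when $I$ bits about $v$ are already known.

**Theorem 2** (Lower bounds for learning). *For $n^{-1/2}\le\eta\le\frac1{100}$, $\eta$-learning $\mathcal L_n$ takes $\Omega(n/\eta^4)$ queries for a first-order algorithm and $\Omega(n^2/\eta^4)$ for a zeroth-order algorithm.*

Both theorems are proved in Section IV of the Supplemental Material below.

*Upper bounds.*—Our main result matches Theorem 2 in both parameters, up to logarithms.

**Theorem 3** (Upper bounds). *Let $0<\eta<1$. The class $\mathcal L_n$ can be $\eta$-learned and $\eta$-optimized in $\widetilde O(\eta^{-2})$ rounds using any one of*

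*(i) $\widetilde O(n/\eta^4)$ first-order queries,*

*(ii) $\widetilde O(n^2/\eta^4)$ zeroth-order queries,*

*(iii) $\widetilde O(1/\eta^4)$ experiments with one-qubit Pauli measurements.*

*Here $\widetilde O$ hides powers of $\log(n/\eta)$. In one round, $O(n^2/\eta^2)$ first-order or $O(n^3/\eta^2)$ zeroth-order queries suffice. All queried states are product states.*

Part (i) extends to every traceless two-local Hamiltonian, with error $\eta E$ and no bound on the strength per qubit (Section III).

If $m\in\mathbb R^N$ lists the Bloch vectors of a product state, the local fields in that state are $b(m)=h+Jm$. Each kind of access estimates these fields, and hence gives noisy products with $J$.

Call a random vector $y$ a *$(\nu,\delta)$-estimate* of $b$ if, conditionally on everything that happened before it was requested,

$$\Pr\big[\,|c\cdot(y-b)|>\nu\|c\|\,\big]\le\delta\qquad\text{for each fixed }c\in\mathbb R^N .$$

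The error may have length of order $\nu\sqrt N$, however short the input is. Let $\mathcal K$ be the convex set of real symmetric $N\times N$ matrices whose absolute row sums are at most 1. It contains $J$, and its members have norm at most 1.

**Theorem 4** (Matrix recovery from noisy products). *Let $N\ge3$, $0<\eta<1$ and $\ell=\lceil C\ln(N/\eta)\rceil$, where $C$ is a large absolute constant. Let $J\in\mathcal K$ be unknown. Suppose that for any $x\in[-1,1]^N$ one can request an $(\frac{\eta}{224\ell},e^{-\ell})$-estimate of $Jx$. Then $O(\ell^8/\eta^2)$ requests suffice to find $\widehat J\in\mathcal K$ such that $\|J-\widehat J\|\le\eta$ with probability at least $1-\eta$.*

The algorithm keeps a hypothesis $B$ and runs a noisy power iteration on a multiple of $J-B$. A coordinate is deleted whenever it grows too large. This keeps the iterates bounded entrywise, and each deletion exposes an error in the corresponding row of $B$.

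Because the iterates stay bounded, $J-B$ must have small norm on the surviving coordinates. Because the rows lie in an $\ell_1$ ball, a typical row can be corrected only a few times. Reweighting the rows and averaging the hypotheses then makes the error small on all coordinates. Section II gives the proof.

*Conclusion.*—For two-body interactions, finding a state of nearly optimal energy density takes only polylogarithmically many gradient measurements per qubit. Gradients and feedback each save a factor of $n$, up to logarithms. For short evolutions of product states, feedback gives an exponential saving.

We have not optimized the logarithms, and the proof of Theorem 3(i) gives an eleventh power. The factor $\eta^{-4}$ is optimal for learning, but we do not know whether optimization needs it. It also remains open whether the tradeoff $n^{1+1/r}$ is attainable for every $r$, and what the exact exponent is for three-body interactions.

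---

## Supplemental Material

### I. Measuring the local fields

**Lemma 1.** *Let $m\in[-\frac14,\frac14]^N$ and $0<\nu,\delta<\frac12$. A $(\nu,\delta)$-estimate of $b(m)$ can be obtained in one round from any one of*

*(a) $O(n\nu^{-2}\log\frac1\delta)$ first-order queries,*

*(b) $O(n^2\nu^{-2}\log\frac1\delta)$ zeroth-order queries,*

*(c) $\nu^{-2}\,\mathrm{polylog}\frac n{\nu\delta}$ experiments.*

Mixed one-qubit states are prepared by drawing pure states, independently for each qubit and each shot. Given an axis $\alpha$, let $\beta,\gamma$ be the axes with $e_\beta\times e_\gamma=e_\alpha$.

*Proof of (a).* Prepare qubit $i$ along $e_\gamma$, and each qubit $j\ne i$ with Bloch vector $m_j$. Query the derivative at $\theta=0$ of the single pulse generated by $\sigma_{i\beta}$. This pulse moves the Bloch vector of qubit $i$ with velocity $e_\alpha$. The answer therefore has mean $b_{i\alpha}(m)$, and it lies in $[-1,1]$.

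Average $R$ answers for each of the $N$ coordinates. By Hoeffding's inequality, this gives a $(\nu,2e^{-R\nu^2/2})$-estimate. ∎

*Proof of (b).* We use simultaneous perturbation [16]. Draw $z\in\{\pm1\}^N$ uniformly and query the energy at Bloch vectors $m+z/4$, obtaining $Y=\pm E$. The energy of a product state is the quadratic function $h\cdot m+\frac12m^\top Jm$ of its Bloch vectors, so $\mathbb E[4Yz]=b(m)$.

Since $|c\cdot4Yz|\le4n|c\cdot z|$, the variable $c\cdot(4Yz-b(m))$ is subgaussian with parameter $O(n\|c\|)$. Averaging independent repetitions proves the claim. ∎

For (c), draw independent uniform signs $s_i$ and prepare Bloch vectors $m_i+s_ie_\beta/2$. Evolve for a time $t\le\frac1{10}$ and measure every $\sigma_{i\gamma}$, with outcomes $o_i$. Put $\varphi_i(t)=\mathbb E[s_io_i]$.

The outcomes are correlated, so we need a concentration bound. Related bounds appear in [17], and the last step of our proof is the Aida–Stroock iteration [18].

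**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that $F=\sum_ic_i(s_io_i-\varphi_i(t))$ satisfies $\mathbb Ee^F\le e^{4C_1\|c\|^2}$ whenever $C_1\|c\|^2\le\frac12$.*

*Proof.* Adjoin to each qubit a register holding $s_i$ and a purifying system. The input becomes a pure product state $\bigotimes_i\psi_i$, and $F$ becomes a sum of one-site observables. Set

$$K_0=\sum_i(1-|\psi_i\rangle\langle\psi_i|),\qquad K=e^{-iHt}K_0e^{iHt}.$$

The evolved state $\psi$ satisfies $K\psi=0$ and $K\succeq1-|\psi\rangle\langle\psi|$.

For an operator $\sum_XO_X$ decomposed by supports, call $\max_i\sum_{X\ni i}\|O_X\|$ its strength. Suppose all supports have size at most $k$. Commuting with $H$ gives supports of size at most $k+1$, and multiplies the strength by at most $2(k+2)$. Indeed, pairs of overlapping terms with $i$ in the support of $O_X$ contribute a factor $2k$, and pairs with $i$ in the term of $H$ contribute a factor 4.

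Hence $\mathrm{ad}_H^k(K_0)$ has supports of size at most $k+1$ and strength at most $2^{k-1}(k+2)!$. Summing the Taylor series gives $K=\sum_XK_X$ with

$$\max_i\sum_{X\ni i}|X|e^{|X|}\|K_X\|\le\sum_{k\ge0}(k+1)^2(k+2)e^{k+1}5^{-k}=:C_1 .$$

Let $V=e^{F/2}$ and $c_X=\sum_{i\in X}|c_i|$. The map $\mathrm{ad}_{F/2}$ preserves the operators supported on $X$, and has norm at most $c_X$ on them. Using $K\psi=0$, and taking expectations in $\psi$,

$$\mathrm{Var}(V)\le\langle VKV\rangle=\big\langle V\big(K-\tfrac12VKV^{-1}-\tfrac12V^{-1}KV\big)V\big\rangle\le\langle V^2\rangle\sum_X(\cosh c_X-1)\|K_X\| .$$

Since $\|c\|\le1$, we have $\cosh c_X-1\le|X|e^{|X|}\sum_{i\in X}c_i^2$. So the last sum is at most $C_1\|c\|^2$.

Writing $\Lambda(c)=\ln\mathbb Ee^F$, we obtain $\Lambda(c)\le2\Lambda(c/2)+2C_1\|c\|^2$. Iterate this inequality, noting that $2^k\Lambda(2^{-k}c)\to0$ because $\mathbb EF=0$. ∎

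*Proof of Lemma 1(c).* At $t=0$, a spin with Bloch vector $u$ in the local field $b_i$ has velocity $2b_i\times u$. The field on qubit $i$ is independent of $s_i$ and has mean $b_i(m)$. Thus

$$\varphi_i'(0)=e_\gamma\cdot(b_i(m)\times e_\beta)=b_{i\alpha}(m).$$

We extract this derivative by interpolation, as in [19]. Counting overlapping terms gives $\|\mathrm{ad}_H^k(\sigma_a)\|\le2^kk!$. So on $[0,\frac1{10}]$, the function $\varphi_i$ is within $5^{-d}$ of its Taylor polynomial of degree $d$.

Markov's inequality states that $|p'(0)|\le20d^2\max_{[0,1/10]}|p|$ for polynomials of degree at most $d$. By duality and Carathéodory's theorem, there are $O(d)$ times $t_j\in[0,\frac1{10}]$ and coefficients with $\sum_j|\kappa_j|\le20d^2$ such that $p'(0)=\sum_j\kappa_jp(t_j)$ for all these polynomials. For a suitable $d=O(\log(N/\nu))$,

$$\Big|\sum_j\kappa_j\varphi_i(t_j)-b_{i\alpha}(m)\Big|\le20d^25^{-d}\le\frac{\nu}{2\sqrt N}.$$

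The bias along any $c$ is therefore at most $\nu\|c\|/2$.

For each axis and each $t_j$, average $R$ experiments. By Lemma 2 and the Chernoff bound, the deviation along a fixed unit vector exceeds $\nu'\le1$ with probability at most $2e^{-R\nu'^2/(16C_1)}$. Take $\nu'=\nu/(120d^2)$ and $R=O(\nu'^{-2}\log(d/\delta))$, and apply a union bound over axes and times. ∎

### II. Proof of Theorem 4

Write $\Pi_S$ for the coordinate projection onto $S\subseteq[N]$. Throughout, $\lambda\in[\eta,1]$ is the current error scale.

The analysis excludes certain *bad events*, each of conditional probability at most $2e^{-\ell/3}$. There are $N\,\mathrm{poly}(\ell)/\eta^2$ of them in the whole algorithm. For large $C$, their total probability is at most $\eta$. The algorithm outputs $\widehat J=0$ if an instruction cannot be carried out or a stated budget is exceeded. We will see that this requires a bad event.

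**Lemma 3** (Testing a hypothesis). *Let $B\in\mathcal K$ satisfy $\|J-B\|\le2\lambda$. Barring bad events, $O(\ell^5)$ requests produce a set $S$, and a vector $x^a\in[-1,1]^N$ for each $a\notin S$, such that*

$$\|\Pi_S(J-B)\Pi_S\|\le\frac\lambda4,\qquad\big((J-B)x^a\big)_a\ge\tau:=\frac{\lambda}{56\sqrt\ell}.$$

*Proof.* Put $M=8(J-B)/\lambda$, so that $\|M\|\le16$. If $\|x\|_\infty\le7\sqrt\ell$, one rescaled request returns $Mx+\zeta$. For each fixed $c$,

$$|c\cdot\zeta|\le\frac{\|c\|}{4\sqrt\ell}\tag{3}$$

except with probability $e^{-\ell}$.

*The procedure.* A *sweep* starts from a set $S_0$ and constructs $S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$. Abbreviate $\Pi_t=\Pi_{S_t}$. Given $S_0,\dots,S_t$, run $\ell$ fresh copies of the recursion

$$x_0=\Pi_0g_0,\qquad y_s=Mx_s+\zeta_s,\qquad x_{s+1}=\Pi_{s+1}(y_s+g_{s+1}),$$

stopping at $y_t$. The $g_s$ are independent standard Gaussian vectors, and each $y_s$ comes from one request. Form $S_{t+1}$ by deleting from $S_t$ every $a$ for which $|y_{t,a}|>2$ in some copy. A sweep uses at most $\ell^3$ requests.

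Perform $17\ell^2$ sweeps. The first starts from $[N]$, and each later one starts from the set where the previous one ended. Let $S$ be the final set.

*The iterates stay bounded.* Within a sweep, let $U_{s,k}=\Pi_sM\Pi_{s-1}\cdots M\Pi_k$, with $U_{s,s}=\Pi_s$. Setting $\zeta_{-1}=0$,

$$x_s=\sum_{k=0}^sU_{s,k}(g_k+\zeta_{k-1}).$$

Let $c_{s,k,a}$ be row $a$ of $MU_{s,k}$, and define

$$\rho_{s,a}^2=\sum_{k=0}^s\|c_{s,k,a}\|^2,\qquad Z_{s,a}=\sum_{k=0}^sc_{s,k,a}\cdot g_k .$$

These rows depend only on $M$ and $S_0,\dots,S_s$. For $s\le t$, they are therefore fixed before the copies at step $t$ are run. In each such copy, $Z_{s,a}$ is a centered Gaussian of variance $\rho_{s,a}^2$.

The bad events at step $t$ are the following.

- In some copy, an entry of some $g_s$, or some $Z_{s,a}$, exceeds $\sqrt\ell$ standard deviations in absolute value.
- A request violates (3) for a coordinate vector or for one of the $c_{s,k,a}$.
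- For some $a$, all $\ell$ copies have $|Z_{t,a}|<\rho_{t,a}$. For each $a$ this has probability at most $0.7^\ell$.

Barring these, Cauchy–Schwarz shows that every $y_s$ obtained satisfies

$$|y_{s,a}-Z_{s,a}|\le(\rho_{s,a}+1)/4.\tag{4}$$

We claim that $\rho_{s,a}\le4$ for all $s<\ell$ and $a\in S_{s+1}$. Assume this for $s<t$. In each copy at step $t$, we have $\|x_0\|_\infty\le\sqrt\ell$. Then (4) gives, successively for $s<t$,

$$\|x_{s+1}\|_\infty\le4\sqrt\ell+\tfrac54+\sqrt\ell\le7\sqrt\ell .$$

So all requests at step $t$ are allowed. If $\rho_{t,a}>4$, some copy has $|y_{t,a}|\ge\frac34\rho_{t,a}-\frac14>2$, and hence $a\notin S_{t+1}$. This proves the claim.

In particular, every row of $U_{\ell,0}$ has length at most 4. Therefore

$$\|U_{\ell,0}\|\le4\sqrt N.\tag{5}$$

*Deleted coordinates expose errors.* If a copy causes $a$ to be deleted, then (3) gives $\mathrm{sgn}(y_{t,a})(Mx_t)_a\ge1$. So $x^a=\mathrm{sgn}(y_{t,a})\,x_t/(7\sqrt\ell)$ has the required property.

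*The surviving block is small.* Let $\mu=\|\Pi_0M\Pi_0\|$ at the start of a sweep. We show that

$$\mu>2\quad\Longrightarrow\quad\|\Pi_\ell M\Pi_\ell\|\le\Big(1-\frac1{8\ell^2}\Big)\mu .\tag{6}$$

Suppose not. Then there are a sign $\varsigma$ and a unit vector $u$ supported on $S_\ell$ with $\varsigma u^\top Mu\ge(1-\frac1{8\ell^2})\mu$. The matrices $D_t=\varsigma\Pi_tM\Pi_{t-1}/\mu$ are contractions, and $u$ is fixed by every $\Pi_t$. Hence

$$\|D_tu-u\|^2\le2-2u^\top D_tu\le\frac1{4\ell^2}.$$

Telescoping gives $\|D_\ell\cdots D_1u-u\|\le\frac12$. Thus $\|U_{\ell,0}\|\ge\mu^\ell/2>2^{\ell-1}$, contradicting (5).

Deleting coordinates never increases the norm of the block. Since $16e^{-17/8}<2$, (6) gives $\|\Pi_SM\Pi_S\|\le2$ after $17\ell^2$ sweeps. ∎

The next step is a mistake-bound argument of the kind used for $p$-norm learning algorithms [20].

**Lemma 4** (Correcting most rows). *Suppose we know $B_0\in\mathcal K$ with $\|J-B_0\|\le\lambda$. Let $w$ be a positive probability vector on $[N]$, and put $\kappa=1/768$. Barring bad events, $O(\ell^2/\lambda^2)$ uses of Lemma 3 produce $B\in\mathcal K$ and $S$ with*

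$$\|J-B\|\le2\lambda,\qquad\|\Pi_S(J-B)\Pi_S\|\le\lambda/4,\qquad w(S^c)\le\kappa .$$

*Proof.* Let $q=1+1/\ln N$, so that $\|x\|_q\le\|x\|_1\le e\|x\|_q$. Writing $B_a$ for row $a$, define

$$\Phi(B)=\sum_aw_a\|B_a\|_q^2 .$$

This lies in $[0,1]$ on $\mathcal K$. We maintain a compact convex set $\mathcal C$ containing $J$, initially $\{B\in\mathcal K:\|B-B_0\|\le\lambda\}$.

Let $B$ minimize $\Phi$ over $\mathcal C$. Then $\|J-B\|\le2\lambda$, so we may apply Lemma 3. If $w(S^c)\le\kappa$, stop. Otherwise restrict $\mathcal C$ to the matrices $B'$ satisfying

$$\big((B'-B)x^a\big)_a\ge\tau\qquad\text{for all }a\notin S,$$

and repeat. By Lemma 3, $J$ remains in $\mathcal C$.

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [21]. The next minimizer $B'$ belongs to the old set, so first-order optimality of $B$ gives

$$\Phi(B')-\Phi(B)\ge(q-1)\sum_aw_a\|B'_a-B_a\|_q^2\ge\frac{\kappa\tau^2}{e^2\ln N}.$$

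Here we used $\|B'_a-B_a\|_1\ge\tau$ for $a\notin S$. Hence there are $O(\tau^{-2}\ln N)=O(\ell^2/\lambda^2)$ repetitions. ∎

*Proof of Theorem 4.* We halve the error by boosting [22]. Given $B_0$ with $\|J-B_0\|\le\lambda$, apply Lemma 4 a total of $L=\lceil\kappa^{-1}\log_2N\rceil$ times. Each time take $w_a\propto2^{k_a}$, where $k_a$ counts the earlier outputs with $a\notin S$.

The sum $\sum_a2^{k_a}$ grows by a factor at most $1+\kappa$ per application. At the end, every $a$ therefore has

$$k_a\le\log_2N+L\log_2(1+\kappa)\le3\kappa L=L/256 .$$

For each output $(B,S)$, write $D=J-B$. Since $D=\Pi_SD\Pi_S+\Pi_{S^c}D+\Pi_SD\Pi_{S^c}$, every unit vector $u$ satisfies

$$|u^\top Du|\le\lambda/4+4\lambda\|\Pi_{S^c}u\| .$$

The average of $\|\Pi_{S^c}u\|^2$ over the $L$ outputs is $\sum_au_a^2k_a/L\le1/256$. So the average $\bar B\in\mathcal K$ of the outputs has $\|J-\bar B\|\le\lambda/2$.

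This stage uses $O(\ell^8/\lambda^2)$ requests. Start with $B_0=0$ and $\lambda=1$, and repeat until the error bound is at most $\eta$. The costs form a geometric series with sum $O(\ell^8/\eta^2)$. ∎

### III. Proof of Theorem 3

Given $\widehat h$ and a symmetric $\widehat J$, define $\widehat H$ by (2). For a unit vector $\psi$, the vector $\xi=\sum_ae_a\otimes\sigma_a\psi$ has squared length $N$, and $\sum_{a,b}D_{ab}\langle\psi|\sigma_a\sigma_b|\psi\rangle=\langle\xi|D\otimes1|\xi\rangle$. Consequently

$$\|H-\widehat H\|\le\|h-\widehat h\|_1+\frac N2\|J-\widehat J\|.\tag{7}$$

*With feedback.* For $x\in[-1,1]^N$, we have $Jx=2b(x/4)-2b(-x/4)$. Two uses of Lemma 1, with $\nu=\eta/(896\ell)$ and $\delta=e^{-\ell}/2$, therefore answer one request of Theorem 4 in one round. One further use estimates $h=b(0)$, and we clip that estimate to $[-1,1]^N$.

The right side of (7) is then $O(\eta n)$ with probability $1-O(\eta)$, and it is always $O(n)$. Rescaling $\eta$ by a constant proves (i)–(iii). The first two costs are $O(n\ell^{11}/\eta^4)$ and $O(n^2\ell^{11}/\eta^4)$.

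*One round.* Let $X$ consist of $N$ rows of a Hadamard matrix of order $N'\in[N,2N)$, so that $XX^\top=N'I$. Estimate each column of $JX$ as in Lemma 1(a) or (b), using $O(n/\eta^2)$ or $O(n^2/\eta^2)$ queries respectively.

The result is $JX+\Xi$, where the columns of $\Xi$ are independent, centered and $O(\eta)$-subgaussian in every unit direction. Thus $u^\top\Xi u'$ is $O(\eta)$-subgaussian for all unit vectors $u,u'$. A union bound over nets gives $\mathbb E\|\Xi\|=O(\eta\sqrt N)$.

The symmetric part of $(JX+\Xi)X^\top/N'$ therefore estimates $J$ with expected error $O(\eta)$. Estimating $b(0)$ in the same way gives $\mathbb E\|h-\widehat h\|_1=O(\eta N)$. Now apply (7). ∎

*Unequal strengths.* Let $H$ be any nonzero traceless two-local Hamiltonian. One first-order query per qubit reveals the total weight $\Gamma_i$ on that qubit. Discard qubits with $\Gamma_i=0$. Put $\bar\Gamma=\sum_i\Gamma_i/n\le2E/n$ and $k_i=\lceil\Gamma_i/\bar\Gamma\rceil$.

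Replace each index $a$ on qubit $i$ by $k_i$ copies $a'$, making at most $6n$ indices in all. For $b$ on qubit $j$, set

$$h'_{a'}=\frac{h_a}{\bar\Gamma k_i},\qquad J'_{a'b'}=\frac{J_{ab}}{\bar\Gamma k_ik_j},\qquad\sigma_{a'}=\sigma_a .$$

Then $J'\in\mathcal K$, and (2) with the primed data equals $H/\bar\Gamma$. Moreover $(h'+J'm)_{a'}=b_a(\bar m)/(\bar\Gamma k_i)$, where $\bar m$ averages $m$ over copies. One gradient query estimates this number without bias by a value in $[-1,1]$.

So Lemma 1(a), Theorem 4 and (7) apply unchanged. They give error $O(\eta E)$ from $\widetilde O(n/\eta^4)$ queries.

### IV. Proofs of the lower bounds

**A. Form of the oracle.** Let $G$ be the edge set of a graph whose non-isolated vertices have degree $d$. For signs $s\in\{\pm1\}^G$, put

$$H^s=\frac1{2d}\sum_{ij\in G}s_{ij}W_iW_j .$$

Each edge has Pauli weight $1/d$, so $H^s\in\mathcal L_n$. The magnitudes of the oracle's answers do not depend on $s$. Let $G_S$ be the set of edges meeting $S\subseteq[n]$.

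**Lemma 5.** *The sign of the answer to any query has mean*

$$\mu(s)=\mathbb E\Big[\frac{\varsigma}{2|G_S|}\sum_{ij\in G_S}s_{ij}z_iz_j\Big],\tag{8}$$

*where the law of $(S,\varsigma,z)\in2^{[n]}\times\{\pm1\}\times\{\pm1\}^n$ depends on the query but not on $s$. Always $|G_S|\ge d$, and $G_S=G$ for a zeroth-order query.*

*Proof.* For a zeroth-order query, take $\varsigma=1$ and let $z$ be the result of measuring all the $W_i$.

For a first-order query, we may assume $\Gamma_j>0$, since otherwise the answer is uninformative. Let $S_k$ be the support of $\widetilde Q_k$. Choose $k$ with probability proportional to $\omega_k|G_{S_k}|$, put $S=S_k$, and choose $\varsigma$ uniformly.

The unit vectors $\psi_\varsigma=2^{-1/2}(1-i\varsigma\widetilde Q_k)|\boldsymbol\theta\rangle$ satisfy

$$\mathbb E_\varsigma\big[\varsigma\langle\psi_\varsigma|O|\psi_\varsigma\rangle\big]=\langle\boldsymbol\theta|\tfrac i2[\widetilde Q_k,O]|\boldsymbol\theta\rangle$$

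for every $O$. Let $z$ be the result of measuring all the $W_i$ in $\psi_\varsigma$. Take $O$ to be the part of $H^s$ on $G_S$, and divide by $\Gamma_j=\sum_k\omega_k|G_{S_k}|/d$. ∎

We use natural logarithms. Signs with means $\mu$ and $\mu'$ have relative entropy at most $(\mu-\mu')^2/(1-\mu'^2)$. The *record* of an algorithm consists of its random seed and its outcomes so far. We pad with dummy queries when convenient.

**B. Independent signs.** Draw $s$ uniformly, and let $s^e$ be $s$ with edge $e$ flipped. Set $g=d$ for a first-order algorithm and $g=|G|$ for a zeroth-order one. By (8) and Jensen's inequality,

$$|\mu|\le\tfrac12,\qquad\sum_e(\mu(s)-\mu(s^e))^2\le1/g .$$

By the chain rule, the laws $P_s$ of the final record obey $\sum_e\mathrm{KL}(P_s\|P_{s^e})\le4T/(3g)$.

Suppose $T\le g|G|/4$. Pinsker's inequality bounds the average total variation distance between $P_s$ and $P_{s^e}$ by $\sqrt{1/6}<\frac12$. As in Assouad's lemma, every estimate $\widehat s$ then has

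$$\mathbb E\,\#\{e:\widehat s_e\ne s_e\}\ge|G|/4.\tag{9}$$

*Proof of the first bound in Theorem 1(ii).* Let $G$ be a matching with $\lfloor n/2\rfloor$ edges. Measure the $W_i$ in the output state and set $\widehat s_{ij}=-z_iz_j$. The expected excess energy equals the expected number of wrong signs. By (9), error at most $n/20$ forces $T>|G|^2/4$. ∎

*Proof of Theorem 2.* Take $d=\lfloor(100\eta)^{-2}\rfloor$. Let $G$ consist of as many disjoint cliques on $d+1$ vertices as fit, so that $|G|\ge nd/4$.

Replace the output $\widehat H$ by the nearest $H^{\widehat s}$, which at most doubles the error. If $D$ is the set of wrong edges, then

$$\|H^s-H^{\widehat s}\|=\frac1d\max_z\Big|\sum_{ij\in D}s_{ij}z_iz_j\Big| .$$

Choose a vertex set $V$ whose cut contains at least half of $D$. Let $d_i\le d$ count the cut edges of $D$ at $i\in V$. Draw $z$ uniformly outside $V$, and choose each $z_i$ in $V$ to make its cut contribution nonnegative. By Khintchine's inequality, the cut edges contribute on average at least

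$$\sum_{i\in V}\sqrt{d_i/2}\ge\frac{|D|}{2\sqrt{2d}} .$$

Flipping all of $V$ negates this contribution and preserves the rest of the sum. Hence $\|H^s-H^{\widehat s}\|\ge|D|/(2d)^{3/2}$.

If $T\le g|G|/4$, then (9) gives $\mathbb E\|H^s-\widehat H\|\ge n/(91\sqrt d)>\eta n$. So $T>g|G|/4$. This is $\Omega(nd^2)$ for first-order algorithms and $\Omega(n^2d^2)$ for zeroth-order ones. ∎

**C. Rounds of feedback.** Let $G$ be complete and $s_{ij}=-v_iv_j$ with $v$ uniform, so that $H^s$ is the magnet (1). Let $I_k$ be the mutual information between $v$ and the record after $k$ rounds. Thus $I_0=0$.

For fixed $u\in[-1,1]^n$, we have $\mathbb E_ve^{(u\cdot v)^2/(4n)}\le\sqrt2$. By the Donsker–Varadhan inequality, any $u\in[-1,1]^n$ generated from that record and fresh randomness satisfies

$$\mathbb E(u\cdot v)^2\le4n(I_k+1).\tag{10}$$

The joint eigenstate of the $W_i$ with eigenvalues $z$ has excess energy $(n^2-(v\cdot z)^2)/(4(n-1))$. Measuring the output of a $\frac1{20}$-optimizer therefore gives $\mathbb E(v\cdot z)^2\ge n^2/2$. By (10),

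$$I_r+1\ge n/8.\tag{11}$$

Comparing the answers with fair coins shows that $I_{k+1}-I_k$ is at most the sum of $\mathbb E\mu^2$ over the queries in round $k+1$.

*Proof of Theorem 1(i).* Write $\Sigma_S=\sum_{i\in S}v_iz_i$. Then

$$\sum_{ij\in G_S}v_iv_jz_iz_j=\tfrac12(\Sigma_S^2-|S|)+\Sigma_S\Sigma_{S^c},\qquad2|G_S|\ge|S|(n-1).$$

The integrand in (8) thus has absolute value at most $(|\Sigma_S|+|\Sigma_{S^c}|+1)/(n-1)$. Jensen's inequality and (10) give $\mathbb E\mu^2\le108(I_k+1)/n$. A round of at most $T'$ queries therefore multiplies $I_k+1$ by at most $1+108T'/n$.

By (11), $(1+108T/n)^r\ge n/8$. Viewing the algorithm instead as $T$ rounds of one query gives $(1+108/n)^T\ge n/8$. The second inequality gives $T=\Omega(n\log n)$. The first gives $T=\Omega(n^{1+1/r})$ when $n^{1/r}\ge16$, and otherwise that bound follows from the second. ∎

*Proof of the second bound in Theorem 1(ii).* In a single round, the queries are independent of $v$. The functions $v_iv_j$ are orthonormal, so (8) gives $\mathbb E\mu^2\le1/(4|G|)$. By (11), $T\ge4|G|(n/8-1)=\Omega(n^3)$. ∎

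*Proof of Theorem 1(iii).* We may take the inputs to be pure, by including any mixing in the random seed. Consider an experiment in round $k+1$.

The terms of (1) commute. The final state of qubit $i$ is therefore a mixture of rotations of its input by

$$\exp\Big(\frac{itv_iW_i}{2(n-1)}\sum_{j\ne i}v_jz_j\Big),$$

where $z$ is distributed as the outcomes of measuring the $W_j$ in the input. By (10), its expected infidelity with the input is at most $4(I_k+1)/n$.

A qubit with infidelity $p$ to a pure state has entropy at most $p\ln(e/p)\le p\ln n+1/n$. Apply this to the output qubits averaged over $v$, conditionally on the record. By subadditivity and Holevo's bound, a round of at most $T$ experiments gives

$$I_{k+1}-I_k\le T\big(4(I_k+1)\ln n+1\big)\le5T(I_k+1)\ln n .$$

Thus $(1+5T\ln n)^r\ge n/8$, which proves the claim. ∎

**D. Three-body interactions.** *Proof of Theorem 1(iv).* Put $d=\binom{n-1}2$, draw $v$ uniformly, and take

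$$H=-\frac1{3d}\sum_{i<j<k}v_iv_jv_kW_iW_jW_k .$$

The weight per qubit is $2^{3/2}/3<1$. Also $\mathbb E_vH=0$ and $\lambda_{\min}(H)=-\|H\|=-n/9$.

The proof of Lemma 5 applies with triples in place of edges and $2^{3/2}$ in place of 2. For a fixed query, $\mu$ is therefore a cubic polynomial in $v$ with $\mathbb E_v\mu^2\le1/d$.

A cubic polynomial of uniform signs exceeds $t$ times its $L^2$ norm in absolute value with probability at most $\exp(-\frac3{2e}t^{2/3})$, for $t\ge(2e)^{3/2}$ [23, Theorem 9.23]. Hence there is a threshold $\mu_0=O(n^{-1}\ln^{3/2}n)$ with $\Pr_v[|\mu|>\mu_0]\le n^{-3}$ for every fixed query.

Compare the true oracle with two others. The *null* oracle always returns a fair sign. The *truncated* oracle returns a fair sign when $|\mu|>\mu_0$, and answers truthfully otherwise.

By the chain rule and Pinsker's inequality, the joint laws of $v$ and the record under these two oracles are within $\mu_0\sqrt{T/2}$ in total variation. Under the null oracle, a query with $|\mu|>\mu_0$ occurs with probability at most $Tn^{-3}$. The true and truncated oracles can be coupled to agree until such a query occurs. So the true and null laws are within $Tn^{-3}+2\mu_0\sqrt{T/2}$.

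This distance is at most $\frac14$ if $T\le cn^2/\ln^3n$ for a small constant $c$. Under the null law, the output is independent of $v$ and has expected energy zero. Under the true law, its expected energy is therefore at least $-n/18$. The error is then at least $n/18>n/20$. ∎
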